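\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Incentivizing Exploration in Contextual Linear Bandits with Private Contexts and Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system learns from agents who are free to ignore it, so it can explore only when doing so is in their interest. We study this problem for contextual linear bandits in which every agent is a self-interested Bayesian with a private context. The learner cannot pay the agents and needs to observe only their rewards. Earlier guarantees for private contexts rely on finitely many types or messages, or on diverse contexts. We give an exactly incentive-compatible algorithm for every bounded prior and every bounded context distribution. If some incentive-compatible algorithm can try a well-spread set of recommendations in $N$ rounds, our Bayesian regret over $T$ rounds in dimension $d$ is $O(N)+\tilde O(d\sqrt T)$. For zero-mean priors it is $O(d\sqrt T\log^{3/2}T)$, which is optimal up to logarithmic factors even without incentives. In general we prove a dichotomy: either every incentive-compatible algorithm has linear regret, or regret $O(d\sqrt T\log^{3/2}T)$, with an absolute constant, is achievable for all large $T$.
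\end{abstract}

\section{Introduction}\label{sec:intro}

Bandit algorithms sometimes choose an action that looks worse in order to learn about it. On a platform that recommends restaurants, routes or products, the action is taken by a user who gains nothing from this experiment. Incentivized exploration \cite{kremer,che} asks how well the platform can learn when its only advantage is that it has seen past outcomes and the user has not. Its recommendations must be \emph{Bayesian incentive compatible} (BIC): an agent who knows the prior and the algorithm must want to follow them.

We consider agents who differ from one another and keep their differences to themselves. Each agent has a context, which lists the feature vectors of her available actions, and rewards are linear in these features. The learner sends a message without seeing the context. The agent updates her belief, takes the action that is best for her, and the learner sees the reward.

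The difficulty is that the incentive constraints have no slack. The usual algorithms make an informed recommendation strictly attractive, and then use the margin to hide some exploration. With a continuum of private contexts, some agents are arbitrarily close to indifferent, and a small change of belief changes their actions. The learner cannot treat these agents separately, because it cannot recognize them.

This leads to the following question: \emph{once exploration is possible at all, can a learner facing self-interested agents with private contexts match the $\tilde O(d\sqrt T)$ regret of a learner who dictates the actions?}

The answer is yes, for every prior and context distribution. Our contributions are as follows.\\
{\bf 1.} We reduce regret minimization to pure exploration. Suppose a BIC algorithm gathers useful data, at any cost in reward, on a random fraction $q$ of its runs. We turn it into a BIC algorithm that earns, on average over all runs, what that data is worth. The data is gathered at half speed, and the additional loss is $O(d\sqrt{T\log T}\,\log(T/q))$ (Theorem~\ref{thm:ladder}).\\
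{\bf 2.} We show that the price of incentives is additive, up to logarithmic factors. An $N$-round BIC algorithm that tries a well-spread set of recommendations yields regret $O(N)+\tilde O(d\sqrt T)$ (Theorem~\ref{thm:additive}). For every zero-mean prior the regret is $O(d\sqrt T\log^{3/2}T)$, with no warm start and no dependence on the number of types or actions. Some logarithmic overhead is necessary (Proposition~\ref{prop:lower}).\\
{\bf 3.} With no explorability assumption, we obtain the same rate for all large $T$ against the best per-round reward that any BIC algorithm can ever reach (Theorem~\ref{thm:general}). So sublinear regret is possible only if regret $\tilde O(d\sqrt T)$ is.

{\bf Related Work and Distinction.}
Mansour, Slivkins and Syrgkanis \cite{mss} make bandit algorithms BIC by hiding exploration among greedy rounds. They allow contexts that the learner observes, and lose a prior-dependent multiplicative factor. Sellke and Slivkins \cite{ss} show that for independent arms the price is additive, because Thompson sampling becomes BIC after enough initial samples. This was extended to semi-bandits \cite{hnsw}, and by Sellke \cite{sellke} to linear bandits with well-separated actions and a prior that is uniform on a convex body. The initial exploration can take time exponential in $d$ \cite{sellke}, while Schiffer and Sellke \cite{schiffer} show that polynomial time suffices on the unit ball under mild conditions on the prior. The agents in \cite{ss,hnsw,sellke,schiffer} are identical. Even for identical agents, Theorem~\ref{thm:additive} removes the conditions on independence, separation and the shape of the prior, at the cost of a logarithmic factor.

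Contexts are listed as an open direction in \cite{mssw}, which uses the best BIC algorithm as a benchmark. The work closest to ours is that of Immorlica, Mao, Slivkins and Wu \cite{imsw}, and of Kalvit, Slivkins and Gur \cite{ksg}. The former treats private types when the sets of types, actions and states are finite and utilities are noiseless. The latter shows that posterior sampling handles private types after a warm start, whose length grows as the least likely message becomes rarer. These results leave open the case of infinitely many types, where each individual message may have probability zero.

Greedy recommendations are always BIC, and they have low regret when contexts are sufficiently diverse \cite{bastani,kannan}. We assume no diversity. Hu and Duan \cite{huduan} study a different constraint, in which the learner assigns the actions and must elicit finitely many contexts truthfully.

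Our proofs use several known tools. The mean action of a parameter, and the fact that it makes rewards linear for a learner who does not see contexts, are due to Hanna, Yang and Fragouli \cite{hyf}. We use a variance form of the information-ratio argument of Russo and Van Roy \cite{rvr}, and the forecaster of Vovk, Azoury and Warmuth \cite{vovk,aw}. Growing the probability of exploration geometrically appears in \cite{ss,schiffer}, and showing agents simulated data appears in \cite{simchowitz}. To our knowledge, what is new is a symmetric exchange of simulated beliefs that is exactly BIC and uses no slack, together with its regret analysis.

{\bf Paper organization.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:ladder} gives the reduction, and Section~\ref{sec:regret} derives the regret bounds. Complete proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:model}

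\textbf{Notation.} We write $\|x\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. For a positive semidefinite matrix $M$, $M^+$ is its pseudo-inverse and $\|x\|_M^2=x^\top Mx$. The relative interior of a convex set $\B$ is $\mathrm{ri}\,\B$. The notation $O(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms. All spaces are standard Borel, all maps are measurable, and $T\ge2$.

\textbf{Linear Bandits with Private Contexts.} A parameter $\theta\in\R^d$ is drawn once from a prior with mean $\bar\theta$. A \emph{context} is a nonempty compact set $A\subset\R^d$ of feature vectors. A \emph{rule} $\pi$ selects an element $\pi(A)\in A$ from every context. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner sends a message $m_t$, which specifies a rule $\pi_t$.
\item A new agent draws a context $A_t$ from a fixed distribution, independently of everything so far, and plays $X_t=\pi_t(A_t)$.
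\item The learner observes the reward $r_t=\ip{X_t}{\theta}+\eta_t$.
\end{enumerate}
Our results also hold if the learner observes more than $r_t$. We only require that its observation is drawn afresh from a fixed law given $(\theta,A_t,X_t)$. The learner may also hold an initial observation $O_0$ about $\theta$, called a \emph{warm start}, which is allowed to be empty.

\begin{assumption}\label{as:bounded}
Throughout the paper, {\bf (1.)} $\|x\|\le1$ for all $x\in A_t$; {\bf (2.)} $\|\theta\|\le1$; {\bf (3.)} given $(\theta,A_t,X_t)$, the noise $\eta_t$ has mean zero and variance at most $1$.
\end{assumption}

The history $H_t$ consists of everything the learner has observed, sent or drawn before round $t$. Its posterior mean is $\hat\theta_t=\E[\theta\mid H_t]$. A \emph{coin event} is an event determined by random numbers that the learner draws before round $1$, independently of $(\theta,O_0)$.

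\textbf{Incentives.} The algorithm and all the distributions above are common knowledge. The agent sees only $t$, $m_t$ and $A_t$. Since $A_t$ is independent of $(\theta,m_t)$, her estimate of $\theta$ is $\E[\theta\mid m_t]$. An algorithm is \emph{BIC} if in every round, almost surely,
\begin{equation}\label{eq:bic}
X_t\in\arg\max_{x\in A_t}\ip{x}{\E[\theta\mid m_t]}.
\end{equation}
As usual, an indifferent agent follows the recommendation.

\textbf{Goal.} We seek a BIC algorithm with small Bayesian regret
\[
R_T=\E\sum_{t=1}^T\Big(\max_{x\in A_t}\ip{x}{\theta}-r_t\Big).
\]
Even without incentives, $R_T=\Omega(d\sqrt T)$ can be forced for $T\ge d^2$. The proof of \cite[Thm.~24.2]{ls} shows this with a zero-mean prior and the unit ball as the only context.

\textbf{Mean Actions \cite{hyf}.} For $b\in\R^d$, let $\pi_b(A)$ be the lexicographically first maximizer of $\ip{x}{b}$ over $A$. Define
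\[
X^\star(b)=\E_A[\pi_b(A)],\qquad h(b)=\E_A\max_{x\in A}\ip{x}{b}=\ip{X^\star(b)}{b}.
\]
We have $h(b')\ge\ip{X^\star(b)}{b'}$ for all $b,b'$. So $h$ is convex and $1$-Lipschitz, and $X^\star(b)$ is a subgradient of $h$ at $b$. Also $R_T=T\,\E h(\theta)-\E\sum_tr_t$.

The \emph{mean action} of round $t$ is $x_t=\E_A[\pi_t(A)]$, which the learner knows. Let $\mathcal F_t$ be generated by $H_t$ and the learner's draws in round $t$. Then
\begin{equation}\label{eq:linear}
\E[r_t\mid\theta,\mathcal F_t]=\ip{x_t}{\theta},\qquad \E[r_t^2\mid\theta,\mathcal F_t]\le2,\qquad \E[\theta\mid\mathcal F_t]=\hat\theta_t .
\end{equation}

\textbf{Announcements and Flags.} To \emph{announce} a vector $b_t$ is to send $b_t$ with the rule $\pi_{b_t}$. The announcement is \emph{calibrated on an event} $F$ if
\begin{equation}\label{eq:cal}
\E[(\theta-b_t)\,g(b_t)\,\mathbf 1_F]=0\quad\text{for every bounded function }g .
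\end{equation}
Suppose the event that an announcement is made splits into events on which it is calibrated. Then $\E[\theta\mid m_t]=b_t$ on that event, and \eqref{eq:bic} holds there. To \emph{act greedily} is to announce $\hat\theta_t$. By \eqref{eq:linear}, this is calibrated on any event in $\mathcal F_t$.

The learner may also run another BIC algorithm on a coin event, and mark its messages with a \emph{flag} that no other message carries. The flag says nothing about $\theta$, so these messages still satisfy \eqref{eq:bic}.

\section{Private Contexts: From Pure Exploration to Low Regret}\label{sec:ladder}

Let $\sigma$ be a BIC algorithm, and let $\Ev$ be one of its coin events, of probability $q>0$. The value of the data that $\sigma$ holds on $\Ev$ after $s\ge0$ rounds is
\begin{equation}\label{eq:U}
U_s=\E_\sigma[h(\hat\theta_{s+1})\mid\Ev].
\end{equation}
This is the expected reward of acting greedily on that data. It ignores what $\sigma$ paid for the data, and everything that happens outside $\Ev$. In this section we build a BIC algorithm that earns nearly $U_{\lfloor t/2\rfloor}$ in round $t$.

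{\bf Example 1.} Let $d=2$ and $A_t=\{u,-u\}$, with $u$ uniform on the unit circle. For $b\ne0$, the rule $\pi_b$ satisfies \eqref{eq:bic} only if the agent's estimate is a nonnegative multiple of $b$. Suppose a message normally signals the estimate $b$, but a fraction $\varepsilon$ of the time it is sent blindly in order to explore. The estimate becomes $(1-\varepsilon)b+\varepsilon\bar\theta$. Unless $\bar\theta$ is parallel to $b$, some agents deviate, however small $\varepsilon$ is.

{\bf Main Idea.} An agent does not see the learner's coins, so her estimate is an average over all runs that could have produced her message. We sort the runs into levels $0,1,\dots,L$, each twice as likely as the previous one. Level $0$ runs $\sigma$ on $\Ev$, and is so rare that its cost is negligible. We then make each level keep up with its neighbors, although only one run ever takes place.

To do so, a run simulates what a neighboring level would believe about the same $\theta$. It announces a mixture that gives a random weight $w$ to its own posterior mean and $1-w$ to the simulated one. This announcement is biased, but the neighboring level does the same thing in reverse. The two biases cancel exactly if the density $f$ of $w$ satisfies $(1-w)f(w)=wf(1-w)$.

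The difference between the values of two levels is an integral of the slope of $h$ along the segment joining their beliefs. That slope is given by the mean actions of the announced mixtures. So if the difference is large, one of the two levels is playing actions whose rewards it predicts badly, and in a linear model this cannot happen often. The argument needs the whole segment to be sampled, in the sense that $\int1/f<\infty$. Both requirements are met by the density
\begin{equation}\label{eq:f}
f(w)=\frac2\pi\sqrt{\frac w{1-w}},\qquad 0<w<1,\qquad\text{for which}\quad\int_0^1\frac{dw}{f(w)}=\frac{\pi^2}4 .
\end{equation}

{\bf Algorithm Operation.} Let
\[
L=\lceil\log_2(\sqrt T/q)\rceil,\qquad G=1+2d\ln(1+T/d).
\]
$\bullet$ The learner secretly draws a level $J\in\{-1,0,\dots,L\}$. It uses $\Pr[J=j]=2^jp$ for $j\ge0$ and $\Pr[J=-1]=p(1-q)/q$, where $p$ is the normalizing constant. Level $-1$ supplies the runs of $\sigma$ outside $\Ev$.\\
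$\bullet$ Odd rounds are used to run $\sigma$, and even rounds to exchange beliefs.\\
$\bullet$ We write $K_t^j(\cdot\mid\theta)$ for the law of $\hat\theta_t$ given $\theta$ and $J=j$ under Algorithm~\ref{alg:ladder}. It depends only on rounds $1,\dots,t-1$, so the algorithm is well defined by induction on $t$.

\begin{algorithm}
\caption{Belief exchange between levels}\label{alg:ladder}
\begin{algorithmic}[1]
\State Input: horizon $T$, a BIC algorithm $\sigma$ for $\lceil T/2\rceil$ rounds, and its coin event $\Ev$.
\State Draw $J$. If $J\le0$, draw the initial coins of $\sigma$, conditioned on $\Ev$ if $J=0$ and on $\Ev^c$ if $J=-1$.
\For{$t=1,\dots,T$}
\If{$t$ is odd}
\State If $J\le0$, play the next round of $\sigma$ with a flag, giving $\sigma$ only $O_0$ and the data of odd rounds.
\State If $J\ge1$, act greedily.
\Else
\State Draw $k=J+1$, $J-1$ or $J$ with probabilities $\frac12,\frac14,\frac14$.
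\If{$k\neq J$ and both $J,k\in\{0,\dots,L\}$}
\State Draw $\tilde\theta$ from the posterior given $H_t$, and then $z\sim K_t^k(\cdot\mid\tilde\theta)$.
\State Draw $w\sim f$ and announce $b_t=w\hat\theta_t+(1-w)z$.
\Else
\State Act greedily.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ladder}
For every prior and context distribution, Algorithm~\ref{alg:ladder} is BIC and satisfies
\[
\E\sum_{t=1}^Tr_t\ \ge\ \sum_{t=1}^TU_{\lfloor t/2\rfloor}-12L\sqrt{dTG}.
\]
\end{theorem}

{\bf Proof outline.} The events ``level $j$ simulates level $j+1$'' and ``level $j+1$ simulates level $j$'' are equally likely. They also give the pair of beliefs the same law. With the symmetry of $f$, this gives calibration. Next we bound the difference between the greedy values of the two levels by $O(\sqrt d)$ times their root mean squared prediction errors. At every level the squared errors sum to at most $G$. Each of the $L$ steps therefore loses $O(\sqrt{dTG})$ over the horizon. The complete proof is in App.~\ref{app:ladder}.\hfill$\square$

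Theorem~\ref{thm:ladder} has a converse, so it characterizes the optimal regret. Let $R_T^*$ be the infimum of $R_T$ over BIC algorithms. Let $S_T^*$ be the infimum over BIC algorithms of $\sum_{t\le T}\E[h(\theta)-h(\hat\theta_t)]$, an objective in which exploration costs no reward.

\begin{corollary}\label{cor:char}
On every instance, $S_T^*\le R_T^*\le2S_T^*+O(d\sqrt T\log^{3/2}T)$.
\end{corollary}

{\bf Operation Complexity.} Algorithm~\ref{alg:ladder} computes posteriors and simulates other runs of itself. We do not claim that it runs in polynomial time. Our results concern what the incentive constraints allow.

\section{Private Contexts: Regret for Arbitrary Priors}\label{sec:regret}

It remains to supply $\sigma$. Let $\X^\star=\{X^\star(b):b\in\R^d\}$. For a nonempty set $\X\subseteq\X^\star$, write $h_\X(b)=\sup_{x\in\X}\ip{x}{b}$. Then $h_\X\le h$, with equality for $\X=\X^\star$.

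\begin{definition}\label{def:explorer}
A BIC algorithm with $N\geq1$ rounds is an \emph{$(N,q,\Gamma)$-explorer for $\X$} if it has a coin event $\Ev$ of probability $q>0$ on which the following holds almost surely. There is a probability vector $\nu$ on $[N]$, computed from the final history, such that
\begin{equation}\label{eq:spread}
\ip{x}{u}^2\le\Gamma\sum_{s=1}^N\nu_s\ip{x_s}{u}^2\qquad\text{for all }x\in\X,\ u\in\R^d .
\end{equation}
\end{definition}

This covers the usual notions of initial exploration. If $\X$ is finite and every element is tried once, as in \cite{ss}, then $\Gamma=d$ works by the Kiefer--Wolfowitz theorem \cite{kw}. If $\sum_sx_sx_s^\top\succeq\lambda I$, as in \cite{sellke,schiffer}, then $\Gamma=N/\lambda$ works.

{\bf Main Idea.} An old message can be sent again, because its joint law with $\theta$ has not changed. Replaying a uniformly random old message is therefore BIC, but it may waste most rounds on uninformative messages. Replaying according to $\nu$ is informative, but $\nu$ depends on the data, so the choice leaks information to the agent. We let a $1/N$ fraction of the runs replay according to $\nu$, and let the other runs compensate so that the overall choice is uniform. Theorem~\ref{thm:ladder} pays only a logarithm for this small fraction.

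\begin{algorithm}
\caption{Replaying an explorer}\label{alg:replay}
\begin{algorithmic}[1]
\State Input: an $(N,q,\Gamma)$-explorer with coin event $\Ev$.
\State Toss an independent coin that shows heads with probability $1/N$.
\State Run the explorer and store its messages $m_1,\dots,m_N$.
\For{$t=N+1,N+2,\dots$}
\State On $\Ev$ with heads, draw $I=s$ with probability $\nu_s$.
\State On $\Ev$ with tails, draw $I=s$ with probability $(1-\nu_s)/(N-1)$.
\State Outside $\Ev$, draw $I$ uniformly from $[N]$.
\State Send $(I,m_I)$, with the rule $\pi_I$.
\EndFor
\end{algorithmic}
\end{algorithm}

{\bf Algorithm Performance.} We run Algorithm~\ref{alg:ladder} with Algorithm~\ref{alg:replay} as $\sigma$, and with the coin event ``$\Ev$ and heads''.

\begin{theorem}\label{thm:additive}
Given an $(N,q,\Gamma)$-explorer for $\X$, the resulting algorithm is BIC and
\[
T\,\E h_\X(\theta)-\E\sum_{t=1}^Tr_t\ \le\ 3N+4\sqrt{d\Gamma T}+12\Big\lceil\log_2\frac{N\sqrt T}q\Big\rceil\sqrt{dTG}.
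\]
In particular, if $\X=\X^\star$ and $\Gamma=O(d)$, then $R_T\le3N+O\big(d\sqrt{T\log T}\,\log(NT/q)\big)$.
\end{theorem}

{\bf Proof outline.} The index $I$ is uniform and independent of $\theta$ and the stored messages, which gives \eqref{eq:bic}. On the chosen coin event, $n$ replays bring the greedy value within $\sqrt{2d\Gamma/n}$ of $\E h_\X(\theta)$. We sum these errors and apply Theorem~\ref{thm:ladder}. All results of this section are proved in App.~\ref{app:regret}.\hfill$\square$

In the following two cases an explorer exists for every context distribution.

\begin{corollary}\label{cor:explicit}
Let the context distribution be arbitrary.\\
(a) If $\bar\theta=0$, some BIC algorithm has $R_T=O(d\sqrt T\log^{3/2}T)$, without a warm start.\\
(b) Suppose $\Pr[\ip{v}{\theta}\ge\gamma]\ge\rho$ for every unit vector $v$, where $\gamma,\rho>0$. Suppose also that the warm start consists of $n\ge2\gamma^{-2}\ln\frac4{\gamma\rho}$ samples of each coordinate of $\theta$, with independent standard Gaussian noise. Then some BIC algorithm has $R_T=O\big(d\sqrt{T\log T}\,\log\frac T{\gamma\rho}\big)$.
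\end{corollary}

{\bf Instances That Cannot Be Fully Explored.} Some actions may be impossible to recommend. For example, suppose every agent has the same two actions, and the first has a known value above the prior mean of the second. Without a warm start, no agent will try the second. Following \cite{mssw,imsw}, we then compare with the best that incentives allow:
\[
\OPT=\sup\{\E r_t:\ t\ge1,\ \text{the algorithm is BIC}\}.
\]
The algorithms in this supremum may explore for arbitrarily long, at no charge, before round $t$.

Call $a\in\R^d$ \emph{attainable} if $a=\E[\theta\mid F]$ for an event $F$ of positive probability that is determined by the history of some BIC algorithm after finitely many rounds. Let $\B$ be the convex hull of the attainable vectors, and let $\X^\circ=\{X^\star(c):c\in\mathrm{ri}\,\B\}$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. On every instance $\OPT=\E h_{\X^\circ}(\theta)$, and there is a $T_0$ such that for every $T\ge T_0$ some BIC algorithm satisfies
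\[
T\cdot\OPT-\E\sum_{t=1}^Tr_t\le C\,d\sqrt T\ln^{3/2}T .
\]
Consequently, either $R_T^*\ge cT$ for some $c>0$ and all $T$, or $R_T^*\le Cd\sqrt T\ln^{3/2}T$ for all $T\ge T_0$.
\end{theorem}

{\bf Proof outline.} An agent's estimate always lies in the closure of $\B$, where $h=h_{\X^\circ}$. Jensen's inequality then bounds $\OPT$. Conversely, each point of $\mathrm{ri}\,\B$ is a mixture of attainable vectors with positive weight on $\bar\theta$. A small fraction of runs can therefore recommend it blindly. Doing so for finitely many points gives an explorer for $\X^\circ$ with $\Gamma=2d$.\hfill$\square$

{\bf Tightness.} The factor $d\sqrt T$ is necessary even without incentives. The next result shows that incentives add an unbounded factor, even for zero-mean priors. It uses a three-armed bandit, where regret $O(\sqrt T)$ is possible without incentives \cite[Thm.~9.1]{ls}.

\begin{proposition}\label{prop:lower}
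For every $T$ there is an instance with $d=2$, a single context with three actions, and a zero-mean prior, on which every BIC algorithm has $R_T\ge\sqrt{T\ln T}/160$.
\end{proposition}

\begin{remark}
For fixed $d\geq2$, a factor $\log T$ remains between Corollary~\ref{cor:explicit}(a) and Proposition~\ref{prop:lower}. We also give no general bound on $T_0$ in Theorem~\ref{thm:general}. It depends on the instance through the parameters $N$ and $q$ of an explorer. All our other bounds hold for every $T\ge2$.
\end{remark}

\appendices
\section{Proofs for Section~\ref{sec:ladder}: From Pure Exploration to Low Regret}\label{app:ladder}

\subsection{Proof of Theorem~\ref{thm:ladder}}

For $0\le j\le L$, define the greedy value and the prediction error of level $j$ by
\[
V_t^j=\E[h(\hat\theta_t)\mid J=j],\qquad e_t^j=\E[\ip{x_t}{\theta-\hat\theta_t}^2\mid J=j].
\]
Since $\hat\theta_t$ is a martingale and $h$ is convex, $V_t^j$ is nondecreasing in $t$.

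\begin{lemma}\label{lem:budget}
For every $j$, $\sum_{t=1}^Te_t^j\le G$.
\end{lemma}
\begin{proof}
We condition on $J=j$, which preserves \eqref{eq:linear}, and compare the posterior mean with the forecaster of \cite{vovk,aw}. Let $\Lambda_t=I+\sum_{s\le t}x_sx_s^\top$ and $u_t=\sum_{s\le t}r_sx_s$. Put
\[
y_t=\ip{x_t}{\theta},\qquad\hat y_t=x_t^\top\Lambda_t^{-1}u_{t-1},\qquad\ell_t=x_t^\top\Lambda_t^{-1}x_t\in[0,1),\qquad\Phi_t=u_t^\top\Lambda_t^{-1}u_t .
\]
The Sherman--Morrison formula gives $\Phi_{t-1}=u_{t-1}^\top\Lambda_t^{-1}u_{t-1}+\hat y_t^2/(1-\ell_t)$. Hence
\[
\Phi_t\le\Phi_{t-1}-\hat y_t^2+2r_t\hat y_t+r_t^2\ell_t .
\]
On the other hand, $\Phi_T\ge2\ip{\theta}{u_T}-\|\theta\|_{\Lambda_T}^2\ge\sum_t(2r_ty_t-y_t^2)-1$. Together these give
\[
\sum_t\big(\hat y_t^2-2r_t\hat y_t+2r_ty_t-y_t^2\big)\le1+\sum_tr_t^2\ell_t .
\]
Both $\hat y_t$ and $\ell_t$ are $\mathcal F_t$-measurable. Taking expectations and using \eqref{eq:linear}, we get $\sum_t\E(\hat y_t-y_t)^2\le1+2\E\sum_t\ell_t$. Since $\det\Lambda_{t-1}=(1-\ell_t)\det\Lambda_t$, we have $\sum_t\ell_t\le\ln\det\Lambda_T\le d\ln(1+T/d)$. Finally, $\ip{x_t}{\hat\theta_t}=\E[y_t\mid\mathcal F_t]$, so $e_t^j\le\E(\hat y_t-y_t)^2$.
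\end{proof}

For the next two lemmas, fix an even round $t$ and a level $0\le j<L$. Define the events
\[
F^\uparrow=\{J=j,\ k=j+1\},\qquad F^\downarrow=\{J=j+1,\ k=j\}.
\]
Each has probability $2^{j-1}p$.

We introduce an auxiliary triple $(\vartheta,Y,Z)$. Here $\vartheta$ is drawn from the prior and, given $\vartheta$, the vectors $Y\sim K_t^j(\cdot\mid\vartheta)$ and $Z\sim K_t^{j+1}(\cdot\mid\vartheta)$ are independent. Given $J$, the pair $(\tilde\theta,H_t)$ has the same law as $(\theta,H_t)$, and $\theta$ follows the prior. Therefore
\begin{equation}\label{eq:laws}
(\tilde\theta,\hat\theta_t,z)\sim(\vartheta,Y,Z)\ \text{ given }F^\uparrow,\qquad(\tilde\theta,\hat\theta_t,z)\sim(\vartheta,Z,Y)\ \text{ given }F^\downarrow .
\end{equation}
In both cases $w$ is independent of the triple. Write $b(w)=wY+(1-w)Z$.

\begin{lemma}\label{lem:cal}
The announcement is calibrated on $F^\uparrow\cup F^\downarrow$.
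\end{lemma}
\begin{proof}
On either event, $\E[\theta-b_t\mid\mathcal F_t]=(1-w)(\hat\theta_t-z)$. By \eqref{eq:laws}, for every bounded $g$,
\begin{align*}
\E[(\theta-b_t)g(b_t)\mid F^\uparrow]&=\int_0^1(1-w)f(w)\,\E[(Y-Z)\,g(b(w))]\,dw,\\
\E[(\theta-b_t)g(b_t)\mid F^\downarrow]&=\int_0^1wf(1-w)\,\E[(Z-Y)\,g(b(w))]\,dw,
\end{align*}
where in the second line we replaced $w$ by $1-w$. Both weights equal $\frac2\pi\sqrt{w(1-w)}$. The two events are equally likely, so their contributions to \eqref{eq:cal} cancel.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Delta_t^j=\frac\pi2\sqrt d\,\big((2e_t^j)^{1/2}+(4e_t^{j+1})^{1/2}\big)$. Then
\[
V_t^{j+1}\ge V_t^j-\Delta_t^j\qquad\text{and}\qquad\E[r_t\mid F^\uparrow\cup F^\downarrow]\ge V_t^j-\Delta_t^j .
\]
\end{lemma}
\begin{proof}
Let $\varphi(w)=\E h(b(w))$, so that $\varphi(1)=V_t^j$ and $\varphi(0)=V_t^{j+1}$. Put $x(w)=X^\star(b(w))$. The convex function $w\mapsto h(b(w))$ has the subgradient $\ip{Y-Z}{x(w)}$, and is the integral of it. So for every $w_0\in[0,1]$,
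\begin{equation}\label{eq:slope}
\varphi(1)-\varphi(w_0)\le\int_0^1\big|\E\ip{\vartheta-Y}{x(w)}\big|\,dw+\int_0^1\big|\E\ip{\vartheta-Z}{x(w)}\big|\,dw .
\end{equation}

To bound the first integral, let $\E_w$ denote expectation in the real run, given $F^\uparrow$ and the value $w$. Let $e^\uparrow(w)=\E_w\ip{x_t}{\theta-\hat\theta_t}^2$, and let $M$ be the covariance matrix of $\theta$ given $H_t$. Given $H_t$, the vector $\tilde\theta-\hat\theta_t$ has mean zero and covariance $M$. It therefore lies in the range of $M$, and $\E_w\|\tilde\theta-\hat\theta_t\|_{M^+}^2\le d$. Also, $x_t$ and the true $\theta$ are independent given $H_t$, so $\E_w\|x_t\|_M^2=e^\uparrow(w)$. By \eqref{eq:laws} and Cauchy--Schwarz,
\[
\big|\E\ip{\vartheta-Y}{x(w)}\big|=\big|\E_w\ip{\tilde\theta-\hat\theta_t}{x_t}\big|\le\E_w\big[\|\tilde\theta-\hat\theta_t\|_{M^+}\|x_t\|_M\big]\le\sqrt{d\,e^\uparrow(w)} .
\]
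Since $\Pr[F^\uparrow\mid J=j]=\frac12$, we have $\int fe^\uparrow\le2e_t^j$. By Cauchy--Schwarz and \eqref{eq:f},
\[
\int_0^1\sqrt{d\,e^\uparrow(w)}\,dw\le\sqrt d\,\Big(\int_0^1\frac1f\Big)^{1/2}\Big(\int_0^1fe^\uparrow\Big)^{1/2}\le\frac\pi2\sqrt d\,(2e_t^j)^{1/2} .
\]
For the second integral in \eqref{eq:slope}, replace $w$ by $1-w$ and argue in the same way on $F^\downarrow$. Since $\Pr[F^\downarrow\mid J=j+1]=\frac14$, that integral is at most $\frac\pi2\sqrt d\,(4e_t^{j+1})^{1/2}$.

Thus $\varphi(w_0)\ge V_t^j-\Delta_t^j$ for all $w_0$, and $w_0=0$ gives the first claim. For the second, apply Lemma~\ref{lem:cal} with the coordinates of $X^\star$ as $g$. This gives
\[
\E[r_t\mid F^\uparrow\cup F^\downarrow]=\E[\ip{X^\star(b_t)}{b_t}\mid F^\uparrow\cup F^\downarrow]=\int_0^1\frac{f(w)+f(1-w)}2\,\varphi(w)\,dw,
\]
which is an average of values of $\varphi$.
\end{proof}

{\bf Incentive compatibility.} We have $\Pr[J\le0]=p/q$, so $\Pr[J=0\mid J\le0]=q$. Given $J\le0$, the initial coins of $\sigma$ therefore have their original law, and the odd rounds form an ordinary run of $\sigma$. So the flagged messages satisfy \eqref{eq:bic}. Every other message is an announcement. It is either greedy, or made on $F^\uparrow\cup F^\downarrow$ for exactly one $j$. It is calibrated on each of these events, so the algorithm is BIC.

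{\bf Reward.} For $1\le s\le T/2$, let $W_s=U_s-\sum_{j<L}\Delta_{2s}^j$, and note that $W_s\le1$. Before round $2s$, level $0$ holds the data of $s$ rounds of $\sigma$ on $\Ev$, and possibly more. Jensen's inequality gives $V_{2s}^0\ge U_s$. By Lemma~\ref{lem:transfer} and induction,
\[
V_{2s}^j\ge U_s-\sum_{i<j}\Delta_{2s}^i\ge W_s\qquad(0\le j\le L).
\]

Consider round $2s$. If level $j\ge0$ acts greedily, which is decided by a fresh coin, the conditional expected reward is $V_{2s}^j\ge W_s$. On $F^\uparrow\cup F^\downarrow$ it is at least $V_{2s}^j-\Delta_{2s}^j\ge W_s$. In round $2s+1$, each level $j\ge1$ earns $V_{2s+1}^j\ge V_{2s}^j\ge W_s$.

In both rounds the remaining event lies in $\{J\le0\}$, which has probability $p/q\le2^{-L}/q\le T^{-1/2}$. The conditional expected reward there is at least $-1\ge W_s-2$. Hence $\E r_t\ge W_{\lfloor t/2\rfloor}-2T^{-1/2}$ for all $t\ge2$. Also $\E r_1\ge U_0-2$.

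By Lemma~\ref{lem:budget} and Cauchy--Schwarz, for every $j<L$,
\[
2\sum_{s\le T/2}\Delta_{2s}^j\le\pi(\sqrt2+2)\sqrt{dGT/2}\le8\sqrt{dTG}.
\]
The total shortfall from $\sum_tU_{\lfloor t/2\rfloor}$ is at most $8L\sqrt{dTG}+2\sqrt T+2\le12L\sqrt{dTG}$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:char}}
Every algorithm has $\E r_t=\E\ip{x_t}{\hat\theta_t}\le\E h(\hat\theta_t)$, so $S_T^*\le R_T^*$. Conversely, apply Theorem~\ref{thm:ladder} to any BIC algorithm $\sigma$, with $q=1$. The terms $\E h(\theta)-U_s$ are nonnegative by Jensen's inequality. Each index $s\le T-1$ occurs at most twice as $\lfloor t/2\rfloor$. Hence $R_T^*\le2\sum_{s=0}^{T-1}(\E h(\theta)-U_s)+O(d\sqrt T\log^{3/2}T)$. Take the infimum over $\sigma$.\hfill$\square$

\section{Proofs for Section~\ref{sec:regret}: Regret for Arbitrary Priors}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:additive}}
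We first check that Algorithm~\ref{alg:replay} is BIC. Condition on $\theta$ and on the history of the explorer, but not on the extra coin. On $\Ev$, the probability that $I=s$ is $\nu_s/N+(1-\nu_s)/N=1/N$, and it is $1/N$ outside $\Ev$ as well. So $I$ is independent of $(\theta,m_1,\dots,m_N)$. An agent who receives $(s,m_s)$ thus has the same estimate as the agent of round $s$. Her context has the same law, so \eqref{eq:bic} holds.

Now condition on the event ``$\Ev$ and heads'', which has probability $q/N$, and define $U_s$ by \eqref{eq:U} for this event. Since $h_\X$ is subadditive and $h_\X\le h$,
\begin{equation}\label{eq:gap}
\E h_\X(\theta)-U_s\le\E h_\X(\theta-\hat\theta_{s+1}).
\end{equation}
The right side is always at most $(\E\|\theta-\hat\theta_{s+1}\|^2)^{1/2}\le(\E\|\theta\|^2)^{1/2}\le1$.

Let $s=N+n$ with $n\ge1$, and let $\Sigma=\sum_{i\le N}\nu_ix_ix_i^\top$. Given $\theta$ and the history of the explorer, the vectors $\xi_t=r_t\Sigma^+x_t$ for $t>N$ are i.i.d. By \eqref{eq:linear}, they have mean $\Sigma^+\Sigma\theta$ and satisfy $\E\|\xi_t\|_\Sigma^2\le2\,\mathrm{tr}(\Sigma^+\Sigma)\le2d$. Since $\|\theta-\Sigma^+\Sigma\theta\|_\Sigma=0$, the average $\bar\xi$ of the first $n$ of them satisfies $\E\|\theta-\bar\xi\|_\Sigma^2\le2d/n$.

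The matrix $\Sigma$ is a function of the history, so the posterior mean does at least as well: $\E\|\theta-\hat\theta_{s+1}\|_\Sigma^2\le2d/n$. By \eqref{eq:spread}, $h_\X(u)\le\sqrt\Gamma\|u\|_\Sigma$ for all $u$. So the right side of \eqref{eq:gap} is at most $\sqrt{2d\Gamma/n}$. Summing,
\[
\sum_{t=1}^T\big(\E h_\X(\theta)-U_{\lfloor t/2\rfloor}\big)\le2N+1+2\sum_{n\le T/2}\sqrt{2d\Gamma/n}\le3N+4\sqrt{d\Gamma T}.
\]
Theorem~\ref{thm:ladder}, with $q/N$ in place of $q$, completes the proof.\hfill$\square$

\subsection{Constructing Explorers}

\begin{lemma}\label{lem:design}
Every nonempty bounded set $\X\subset\R^d$ contains points $y_1,\dots,y_k$, with $k\le d^2$, that admit a probability vector $\nu$ such that $\ip{x}{u}^2\le2d\sum_i\nu_i\ip{y_i}{u}^2$ for all $x\in\X$ and $u\in\R^d$.
\end{lemma}
\begin{proof}
Work in the span of $\X$, of dimension $d'$. The case $d'=0$ is trivial. The Kiefer--Wolfowitz theorem (\cite{kw}, \cite[Thm.~21.1]{ls}) states that a compact spanning set in $\R^{d'}$ carries a distribution on at most $d'(d'+1)/2$ points whose second moment matrix $\Sigma$ is invertible and satisfies $x^\top\Sigma^{-1}x\le d'$ on the whole set. Apply it to the closure of $\X$, and move the support points slightly so that they lie in $\X$. By continuity the bound still holds with $2d'$. Cauchy--Schwarz gives the claim.
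\end{proof}

The next lemma is an exact form of hidden exploration \cite{mss}.

\begin{lemma}\label{lem:pool}
Let $\X\subseteq\X^\star$, and write the points of Lemma~\ref{lem:design} as $y_i=X^\star(v_i)$. Let $\sigma_0$ be a BIC algorithm with $t_0\ge0$ rounds and final history $H$, and let $\alpha\in(0,1]$. Suppose that for each $i\in[k]$ there are $c_i\in\{0,v_i\}$ and a function $\phi_i(H)\in[0,1]$ with
\begin{equation}\label{eq:balance}
\alpha(\bar\theta-c_i)+\E_{\sigma_0}[\phi_i(H)(\theta-c_i)]=0 .
\end{equation}
Then there is a $(t_0+k,\frac\alpha{1+\alpha},2d)$-explorer for $\X$.
\end{lemma}
\begin{proof}
Let $\Ev$ be a coin event of probability $\alpha/(1+\alpha)$. In the first $t_0$ rounds, act greedily on $\Ev$ and run $\sigma_0$ with a flag outside $\Ev$. In round $t_0+i$ we use a special message with the rule $\pi_{v_i}$. On $\Ev$ it is always sent. Outside $\Ev$ it is sent with probability $\phi_i(H)$, and otherwise the learner acts greedily.

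By \eqref{eq:balance}, the expectation of $\theta$ given the special message is $c_i$. The rule $\pi_{v_i}$ is optimal for the estimate $v_i$ and also for the estimate $0$. So the algorithm is BIC. On $\Ev$ its mean actions include $y_1,\dots,y_k$, which gives \eqref{eq:spread} with $\Gamma=2d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}
If $T<d^2$, the greedy algorithm has $R_T\le2T\le2d\sqrt T$. So assume $T\ge d^2$. We apply Lemma~\ref{lem:pool} with $\X=\X^\star$, $t_0=0$ and all $c_i=0$. Then $N\le d^2\le\min\{T,d\sqrt T\}$, and Theorem~\ref{thm:additive} gives $R_T=O(d\sqrt{T\log T}\log(T/\alpha))$. It remains to satisfy \eqref{eq:balance}.

For (a), take $\alpha=1$ and $\phi_i=0$.

For (b), let $O_0\sim\mathcal N(\theta,I/n)$ be the vector of sample means. Consider the convex set $\mathcal Z=\{\E[\phi(O_0)\theta]:0\le\phi\le1\}$. For a unit vector $v$, let $\phi$ be the indicator of $\ip{v}{O_0}\ge\gamma$. Given $\theta$, this event has probability at least $\frac12$ if $\ip{v}{\theta}\ge\gamma$, and at most $e^{-n\gamma^2/2}$ if $\ip{v}{\theta}<0$. Hence
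\[
\sup_{z\in\mathcal Z}\ip{v}{z}\ge\frac{\gamma\rho}2-e^{-n\gamma^2/2}\ge\frac{\gamma\rho}4 .
\]
By the separating hyperplane theorem, $\mathcal Z$ contains every vector of norm less than $\gamma\rho/4$. In particular it contains $-\alpha\bar\theta$ for $\alpha=\gamma\rho/8$, which is \eqref{eq:balance}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:general}}
The vector $\bar\theta$ is attainable, so $\B$ and $\mathrm{ri}\,\B$ are nonempty.

{\bf Upper bound on $\OPT$.} For $c\in\mathrm{ri}\,\B$ we have $h(c)=\ip{X^\star(c)}{c}\le h_{\X^\circ}(c)\le h(c)$. Both functions are continuous, so they agree on the closure of $\B$.

Fix a BIC algorithm and a round $t$, and let $b_t=\E[\theta\mid m_t]$. Let $D$ be a closed ball of positive radius centered at a point of the support of $b_t$. Then $\E[\theta\mid b_t\in D]=\E[b_t\mid b_t\in D]$ is attainable and lies in $D$. So $b_t$ lies in the closure of $\B$ almost surely. By \eqref{eq:bic} and Jensen's inequality,
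\[
\E r_t=\E\ip{X_t}{b_t}=\E h(b_t)=\E h_{\X^\circ}(b_t)\le\E h_{\X^\circ}(\theta).
\]
Thus $\OPT\le\E h_{\X^\circ}(\theta)$.

{\bf An explorer for $\X^\circ$.} Write the points of Lemma~\ref{lem:design} for $\X^\circ$ as $X^\star(c_i)$, with $c_i\in\mathrm{ri}\,\B$. Since $\bar\theta\in\B$, there is an $\alpha\in(0,1]$ such that $c_i+\alpha(c_i-\bar\theta)\in\B$ for all $i\in[k]$. Hence there are attainable vectors $a_1,\dots,a_n$ and probability vectors $\beta_i$ on $[n]$ with
\begin{equation}\label{eq:mix}
\alpha(\bar\theta-c_i)+\sum_{l=1}^n\beta_{il}(a_l-c_i)=0\qquad(i\in[k]).
\end{equation}
Write $a_l=\E[\theta\mid F_l]$, where $F_l$ has probability $\rho_l>0$ under a BIC algorithm $\sigma_l$ of finite length. Let $\rho=\min_l\rho_l$.

Let $\sigma_0$ draw $l$ uniformly from $[n]$, run $\sigma_l$ with the flag $l$, and then act greedily up to a common length $t_0$. This algorithm is BIC. When $l$ is drawn, set $\phi_i=\mathbf 1_{F_l}\,\beta_{il}\,\rho/\rho_l\in[0,1]$. Then
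\[
\E_{\sigma_0}[\phi_i\,(\theta-c_i)]=\frac\rho n\sum_{l=1}^n\beta_{il}(a_l-c_i).
\]
By \eqref{eq:mix}, condition \eqref{eq:balance} holds with $v_i=c_i$ and with $\alpha\rho/n$ in place of $\alpha$. Lemma~\ref{lem:pool} gives an $(N,q,2d)$-explorer for $\X^\circ$, where $N$ and $q$ do not depend on $T$.

{\bf Conclusion.} For $T\ge T_0=\max\{2,(N/q)^2\}$ we have $N\le\sqrt T$ and $N\sqrt T/q\le T$. Theorem~\ref{thm:additive} then gives
\[
T\,\E h_{\X^\circ}(\theta)-\E\sum_{t=1}^Tr_t\le Cd\sqrt T\ln^{3/2}T
\]
with an absolute constant $C$. Dividing by $T$ and letting $T\to\infty$ shows that $\OPT\ge\E h_{\X^\circ}(\theta)$. This proves both the formula for $\OPT$ and the bound.

Finally, let $c=\E h(\theta)-\OPT\ge0$. If $c>0$, every BIC algorithm has $R_T\ge cT$. If $c=0$, the bound just proved is a bound on $R_T$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
Let the only context be $\{(0,0),(1,0),(0,1)\}$. The noise is standard Gaussian, the learner sees only rewards, and there is no warm start. Put $\delta=\sqrt{\ln T/(96T)}\le\frac14$. The prior gives probabilities $\frac18,\frac38,\frac12$ to
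\[
\theta^+=\big(\tfrac12,\tfrac12+\delta\big),\qquad\theta^-=\big(\tfrac12,\tfrac12-\delta\big),\qquad\theta^0=\big(-\tfrac12,-\tfrac12+\tfrac\delta2\big).
\]
Its mean is zero. Fix a BIC algorithm. Let $p_t^+,p_t^-,p_t^0$ be the probabilities that $X_t=(0,1)$ under these three parameters, and let $n_t=\sum_{s\le t}p_s^+$. Counting only the regret under $\theta^+$, or only that under $\theta^0$, gives
\begin{equation}\label{eq:tworegrets}
R_T\ge\frac\delta8(T-n_T),\qquad R_T\ge\frac3{16}\sum_{t=1}^Tp_t^0 .
\end{equation}

An agent who is told to play $(0,1)$ must not prefer $(1,0)$. This gives $\frac\delta8p_t^+-\frac{3\delta}8p_t^-+\frac\delta4p_t^0\ge0$, that is, $p_t^-\le(p_t^++2p_t^0)/3$. So either $p_t^+\le4p_t^0$ or $p_t^-\le p_t^+/2$.

By the chain rule, the Kullback--Leibler divergence between the laws of $(H_t,m_t)$ under $\theta^+$ and $\theta^-$ is $2\delta^2n_{t-1}$. It dominates the squared Hellinger distance, so $(\sqrt{p_t^+}-\sqrt{p_t^-})^2\le2\delta^2n_{t-1}$. If $p_t^-\le p_t^+/2$, this yields $p_t^+\le24\delta^2n_{t-1}$. In both cases,
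\[
n_t\le(1+24\delta^2)\,n_{t-1}+4p_t^0 .
\]
Iterating and using \eqref{eq:tworegrets}, we get $n_T\le4e^{24\delta^2T}\sum_tp_t^0\le22\,T^{1/4}R_T$.

If $n_T\ge T/2$, then $R_T\ge T^{3/4}/44\ge\sqrt{T\ln T}/44$. Otherwise \eqref{eq:tworegrets} gives $R_T\ge\delta T/16\ge\sqrt{T\ln T}/160$.\hfill$\square$

\begin{thebibliography}{20}
\bibitem{kremer} I.~Kremer, Y.~Mansour, and M.~Perry, ``Implementing the `wisdom of the crowd','' \emph{Journal of Political Economy}, 2014.
\bibitem{che} Y.-K. Che and J.~H\"orner, ``Recommender systems as mechanisms for social learning,'' \emph{Quarterly Journal of Economics}, 2018.
\bibitem{mss} Y.~Mansour, A.~Slivkins, and V.~Syrgkanis, ``Bayesian incentive-compatible bandit exploration,'' \emph{Operations Research}, 2020. arXiv:1502.04147.
\bibitem{ss} M.~Sellke and A.~Slivkins, ``The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity,'' in \emph{ACM Conference on Economics and Computation}, 2021.
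\bibitem{hnsw} X.~Hu, D.~Ngo, A.~Slivkins, and Z.~S. Wu, ``Incentivizing combinatorial bandit exploration,'' in \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{sellke} M.~Sellke, ``Incentivizing exploration with linear contexts and combinatorial actions,'' in \emph{International Conference on Machine Learning}, 2023. arXiv:2306.01990.
\bibitem{schiffer} B.~Schiffer and M.~Sellke, ``Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts,'' arXiv:2506.01685, 2025.
\bibitem{mssw} Y.~Mansour, A.~Slivkins, V.~Syrgkanis, and Z.~S. Wu, ``Bayesian exploration: Incentivizing exploration in Bayesian games,'' arXiv:1602.07570, 2016.
\bibitem{imsw} N.~Immorlica, J.~Mao, A.~Slivkins, and Z.~S. Wu, ``Bayesian exploration with heterogeneous agents,'' in \emph{The Web Conference}, 2019. arXiv:1902.07119.
\bibitem{ksg} A.~Kalvit, A.~Slivkins, and Y.~Gur, ``Incentivized exploration via filtered posterior sampling,'' arXiv preprint, 2024.
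\bibitem{bastani} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' \emph{Management Science}, 2021.
\bibitem{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu, ``A smoothed analysis of the greedy algorithm for the linear contextual bandit problem,'' in \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{huduan} Y.~Hu and L.~Duan, ``Truthful mechanisms for linear bandit games with private contexts,'' arXiv:2501.03865, 2025.
\bibitem{hyf} O.~A. Hanna, L.~F. Yang, and C.~Fragouli, ``Learning in distributed contextual linear bandits without sharing the context,'' arXiv preprint, 2022.
\bibitem{rvr} D.~Russo and B.~Van~Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, 2016.
\bibitem{vovk} V.~Vovk, ``Competitive on-line statistics,'' \emph{International Statistical Review}, 2001.
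\bibitem{aw} K.~S. Azoury and M.~K. Warmuth, ``Relative loss bounds for on-line density estimation with the exponential family of distributions,'' \emph{Machine Learning}, 2001.
\bibitem{simchowitz} M.~Simchowitz and A.~Slivkins, ``Exploration and incentives in reinforcement learning,'' \emph{Operations Research}, 2024.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian Journal of Mathematics}, vol.~12, pp. 363--366, 1960.
\end{thebibliography}
\end{document}
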